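# Computing a Blocking Flow in o(m log n) Time in Shallow Acyclic Networks with Polynomial Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that finds a blocking flow in

$$O\big((\sqrt{mn\log n}+m\log(L\log(nU)))\log L\big)$$

time in an acyclic network with $n$ vertices, $m$ arcs, integral capacities at most $U$, and at most $L$ arcs on every source-sink path. For polynomially bounded capacities this is $o(m\log n)$ whenever $\log L=o(\sqrt{\log n})$, and it is $O(m\sqrt{\log n}\log\log n)$ when $L$ is polylogarithmic. On sparse networks with such capacities and $L\ge\log n$, the best previous bound known to us is the $O(m\log n)$ bound of Sleator and Tarjan from 1983. The gain comes from an order of moving flow under which few paths have to be split and joined. Networks of polynomial depth are not improved.

Keywords: Algorithms, blocking flow, dynamic trees, Union-Split-Find.

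## 1 Introduction

A flow is blocking if it saturates an arc on every path from the source to the sink. Finding such a flow in an acyclic network is the inner step of the maximum flow algorithms of Dinic [5] and of Goldberg and Rao [7], and of a minimum cost flow algorithm of Goldberg and Tarjan [8]. We study this step for a network with $n$ vertices, $m$ arcs and capacities in $\{1,\dots,U\}$. The *depth* $L$ of the network is the largest number of arcs on a source-sink path.

Dinic's method takes $O(mL)$ time and Karzanov's [11] takes $O(n^2)$. Galil and Naamad [6] obtained $O(m\log^2 n)$, Sleator and Tarjan [13] obtained $O(m\log n)$ with dynamic trees, and Goldberg and Tarjan [8] refined this to $O(m\log(n^2/m))$. For sparse networks with polynomial capacities and depth at least $\log n$, we know of no bound below $O(m\log n)$. Recent work still quotes that bound [9]. A maximum flow is blocking, but the almost-linear [3] and near-linear [15] bounds for maximum flow are larger than $m\log n$.

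Han [10] studied this logarithmic factor within the framework of Goldberg and Rao. He traced it to Union-Split-Find operations on search paths and asked for a faster way to perform them. He also counted these operations in terms of the amount of flow to be sent, in order to remove the factor for sufficiently dense networks. General dynamic trees need $\Omega(\log n)$ time per operation in the cell-probe model [12], which suggests pursuing the second idea: reduce the number of operations.

We do this for shallow networks of every density, and obtain a blocking flow in

$$O\big((\sqrt{mn\log n}+m\log(L\log(nU)))\log L\big)$$

time. Suppose that $U\le n^{O(1)}$. Then the time is $o(m\log n)$ whenever $\log L=o(\sqrt{\log n})$. For polylogarithmic depth it is $O(m\sqrt{\log n}\log\log n)$, and it is $O(m(\log\log n)^2)$ if in addition $m\ge n\log n$. We do not reach $o(m\log n)$ for arbitrary depth, and we claim no new bound for maximum flow.

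The algorithm is assembled from known parts. It uses the preflow method of Karzanov [11], in the style of [14] and [8]. It stores paths in balanced trees as in [6] and [13]. Moving large excesses in waves and measuring progress by the total excess are ideas from Ahuja, Orlin and Tarjan [2].

The new part is the count of path operations. The heavy and light edge argument of [13] gives $O(\log n)$ splits and joins per access. For a batch of $g$ updates, work $O(g\log(1+n/g))$ is known [1][4], but our batches may be small. We arrange that a small batch carries large amounts of flow. In a shallow network only few vertices can carry such amounts at any one time, so a small batch works inside a small, changing set of vertices. A heavy and light edge argument with a separate notion of size for each such set then gives the bound. Flow that is sent back towards the source is handled by the same argument with time reversed.

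Section 2 contains definitions. Section 3 proves the counting theorem, which concerns only forests. Section 4 reviews the preflow method. Section 5 gives the algorithm and its analysis, and Section 6 describes what remains open.

## 2 Preliminaries

Logarithms have base 2 unless another base is shown. Additions, subtractions and comparisons of flow values take constant time.

A network is an acyclic directed graph $(V,E)$ without parallel arcs, with a source $s$, a sink $t$ and capacities $c:E\to\{1,\dots,U\}$. We assume that every vertex lies on an $s$-$t$ path, since the other vertices can be removed in linear time. Thus $n\le m+1$. We also assume $L\ge2$. Let $d(v)$ be the largest number of arcs on a path from $s$ to $v$. Then $0\le d(v)\le L$, and $d$ strictly increases along arcs.

Vertices other than $s$ and $t$ are *inner*. A *preflow* is a function $f$ with $0\le f\le c$ such that the *excess* $e(v)$, which is inflow minus outflow, is nonnegative at every inner vertex. An inner vertex with positive excess is *active*. A preflow without active vertices is a *flow*. A flow is *blocking* if every $s$-$t$ path has an arc $a$ with $f(a)=c(a)$.

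Networks have *arcs* and forests have *edges*. Edges lead from child to parent. A vertex counts as its own ancestor and descendant. A *link* creates a new edge from a root to a vertex of another tree, and a *cut* deletes an edge.

The following structure is standard (see [6][13]).

**Lemma 1:** Consider disjoint sequences of length at most $2L+1$ whose elements each carry a capacity and a counter. Each of the following operations can be done in $O(\log L)$ time:

- find the sequence containing an element, and its last element;
- split a sequence, or concatenate two sequences;
- read or write the values of an element;
- find the first element of an interval whose capacity is at most $x$;
- subtract $x$ from all capacities in an interval and add $x$ to its counters.

Moreover, all counters in all sequences can be set to zero in constant time.

**Proof:** Use 2-3 trees with parent pointers, subtree minima and delayed updates. Updates of the forms $y\mapsto y+x$ and $y\mapsto x$ are closed under composition, so both can be delayed. To zero all counters, increment a global time stamp. When a tree with an older stamp is next accessed, apply $y\mapsto0$ to its counters at the root and renew its stamp. □

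## 3 The Switch Problem

Suppose that a forest is stored as a set of paths, and that the paths are rearranged to follow the most recent traversals. A Split and a Union are then needed when a vertex is entered from a different child than before. In this section we count these events.

Fix a set $V$ of $n$ vertices. A *run* starts from an arbitrary forest on $V$ in which every vertex $v$ has label $\lambda(v)=0$. It consists of links, cuts and the following two operations.

- Visit$(S,g,j)$, where $S\subseteq V$, $|S|\le g$ and $j\ge0$ is an integer. All ancestors of vertices of $S$ are *visited*. Every visited vertex with label less than $j$ gets label $j$.
- Clear$(Y)$, where $Y$ is a union of whole trees. All labels in $Y$ become 0. Each $v\in Y$ that had a positive label contributes $\lambda(v)$ plus its number of ancestors to the *cost* of the operation.

If a visited vertex $v$ has exactly one visited child, we say that the Visit *passes* $v$ along the edge from that child. A *switch* is a pair of consecutive passes of the same vertex along different edges.

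For every integer $i$ let $V_i=\{v:\lambda(v)\ge i\}$. For an integer $R\ge2$, a run is *$R$-bounded* if

(A) $|V_i|\le n/R^i$ at all times and for all $i$, and

(B) $g\ge n/R^{j+2}$ in every Visit$(S,g,j)$.

Condition (A) is automatic for $i\le0$. Together the conditions say that $g$ is at least a $1/R^2$ fraction of the size of the set $V_j$ in which the Visit takes place.

**Theorem 1:** Suppose that an $R$-bounded run has $q$ links and cuts, that the parameters $g$ of its Visits sum to $\Gamma$, and that its Clears have total cost $C$. Then the number of switches is

$$O\big((q+\Gamma)\log R+n+n\log_R n+C\big).$$

**Proof:** Put $K=R^3$ and $h=\lceil\log K\rceil$.

*Sizes.* For $i\ge-1$ let $F_i$ be the forest induced on $V_i$. In $F_i$ give weight $K$ to the vertices of $V_{i+3}$ and weight 1 to the others. Let $\mathrm{size}_i(v)$ be the minimum of $K$ and the total weight of the subtree of $v$ in $F_i$. Call $v$ *full* in $F_i$ if $\mathrm{size}_i(v)=K$.

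An edge $(u,v)$ of $F_i$ is *$i$-heavy* if $\mathrm{size}_i(u)>\mathrm{size}_i(u')$ for every other child $u'$ of $v$ in $F_i$. Otherwise it is *$i$-light*. We need two facts.

(F1) An upward path in $F_i$ has at most $h$ $i$-light edges whose tails are not full.

Indeed, sizes do not decrease upwards, and an $i$-light edge $(u,v)$ satisfies $\mathrm{size}_i(v)\ge\min(K,2\,\mathrm{size}_i(u))$.

(F2) At most $2n/R^{i+3}$ vertices have two or more full children in $F_i$.

Indeed, the full vertices are closed under taking parents in $F_i$. The forest they form has no more branching vertices than leaves. Its leaves have disjoint subtrees in $F_i$, each of weight at least $K$. So there are at most $|V_i|/K+|V_{i+3}|$ leaves, and (A) applies.

*Potentials.* The *heavy edge of $v$* is the $(\lambda(v)-1)$-heavy edge entering $v$, if there is one. Call $v$ *bad* if it has a heavy edge and either has never been passed or was last passed along another edge. Let $\Phi$ be the number of bad vertices, and let

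$$\Psi=\sum_{\text{edges }(u,v)}\min\big(2,\max(0,\lambda(u)-\lambda(v))\big).$$

Initially $\Phi\le n$ and $\Psi=0$. Both potentials are always nonnegative.

*Links and cuts.* Compare the forests with and without an edge $(u,p)$. If $p\notin V_i$, then $F_i$ is the same in both. If $p\in V_{i+3}$, then $p$ is full in both, so no size in $F_i$ differs. This leaves at most three values of $i$.

For each of these values, sizes differ only on the path from $p$ to its root in $F_i$. Suppose that the $i$-heavy edge entering some $w\ne p$ differs, or exists in only one of the two forests. Then $w$ has a child $x$ on that path whose size differs. In the forest without $(u,p)$, the vertex $x$ is therefore not full. Also $(x,w)$ is $i$-light there, because an $i$-heavy edge stays $i$-heavy when the size of its tail grows. By (F1) there are at most $h$ such vertices $w$.

Hence a link or cut raises $\Phi$ by at most $3h+1$. It raises $\Psi$ by at most 2.

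*Clears.* Only ancestors of vertices whose labels change can become bad. So $\Phi$ rises by at most the cost of the operation. Since whole trees are cleared, $\Psi$ does not rise.

*Visits.* Consider Visit$(S,g,j)$ and let $X$ be the visited set. The forest induced on $X$ has at most $g$ leaves. A vertex outside $X$ has no descendant in $X$, so its heavy edge and its badness do not change. No term of $\Psi$ rises, because $X$ is closed under taking parents. Let $\delta\ge0$ be the decrease of $\Psi$.

Call $v\in X$ *ordinary* if its label before the Visit is $j$ or $j+1$, and it is passed along an edge that is its heavy edge both before and after the Visit. An ordinary vertex is not bad afterwards. If this pass completes a switch, then the vertex was bad before. Thus the number of switches completed, plus the change of $\Phi$, is at most twice the number of vertices of $X$ that are not ordinary. There are four kinds of these.

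1. Vertices whose labels are raised. By (A) no label exceeds $\log_R n$. So over the whole run there are at most $n\log_R n+C$ such events.
2. Vertices with label at least $j+2$. By (A) and (B) there are at most $g$.
3. Vertices with no visited child or with several. There are at most $2g$.
4. Vertices $v$ with label $i+1$, where $i\in\{j-1,j\}$, that are passed along an edge $(u,v)$ which fails to be $i$-heavy before the Visit or fails to be so after it.

To count the fourth kind, fix $i$ and one of the two moments. Let $H$ be the forest induced on $X\cap V_i$ at that moment, and let $\ell$ be its number of leaves. If $u\notin V_i$, then $v$ is a leaf of $H$. Otherwise $(u,v)$ is an $i$-light edge lying in $H$. Since $H$ is a union of $\ell$ upward paths, (F1) allows at most $h\ell$ such edges with $u$ not full. If $u$ is full, then $v$ has two full children, and (F2) and (B) allow at most $2g$ such vertices. The count is therefore at most $(h+1)\ell+2g$.

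It remains to bound $\ell$. After the Visit we have $X\subseteq V_i$, so $\ell\le g$.

Now consider the moment before the Visit. In any forest, the number of leaves equals the number of roots plus the sum, over the vertices that have children, of the number of children minus one. This sum is at most $g$ for $X$, and hence also for $H$. At most $g$ roots of $H$ are roots of $X$, and at most $g$ have label at least $j+2$. Each other root $x$ of $H$ has a parent $y\in X$ with

$$\lambda(y)<i\le\lambda(x)\le j+1.$$

If $\lambda(x)\le j$, the term of $(x,y)$ in $\Psi$ falls from at least 1 to 0. If $\lambda(x)=j+1$, then $\lambda(y)\le j-1$ and the term falls from 2 to 1. So there are at most $\delta$ of these roots, and $\ell\le3g+\delta$.

The second, third and fourth kinds thus contribute $O((g+\delta)h)$ vertices. Only links raise $\Psi$, so the values $\delta$ sum to at most $2q$. Summing over all operations proves the theorem. □

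## 4 Karzanov's Framework

We describe the preflow method [11][14][8] in the form that we need.

Each vertex is *open* or *closed*. Initially only $s$ is closed, the arcs leaving $s$ are saturated, and all other arcs are empty. The sink is never closed, and a closed vertex is never reopened.

An inner vertex sends its excess through *outlets*. Each outlet has a remaining capacity and is deleted when this reaches zero.

- An open vertex $v$ has a *forward outlet* for each unsaturated arc $(v,w)$ with $w$ open. Sending through it increases $f(v,w)$.
- An open inner vertex $v$ with no outlet may be closed. All forward outlets into $v$ are then deleted. For each arc $(u,v)$, the amount $f(u,v)$ is divided between at most two *backward outlets* from $v$ to $u$, as their capacities. Sending through such an outlet decreases $f(u,v)$.

At most $3m$ outlets ever exist. The remaining capacities of the outlets of a closed vertex sum to its inflow, so a closed active vertex always has an outlet.

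**Lemma 2:** When no vertex is active, $f$ is a blocking flow.

**Proof:** When a vertex is closed, all its arcs to open vertices are saturated. The flow on an arc decreases only after its head is closed. So every arc from a closed vertex to an open vertex is saturated, and every $s$-$t$ path contains such an arc. □

Define the *key* of $v$ to be $d(v)$ if $v$ is open and $-d(v)$ if $v$ is closed. Keys strictly increase along outlets. Each vertex has at most one *current* outlet, which stays current until it is deleted. The current outlets are therefore the edges of a forest $F$ whose upward paths have at most $2L+1$ vertices. On each such path the closed vertices precede the open ones. Initially $F$ has no edges.

## 5 The Algorithm

Put $B=\lfloor\log(nU)\rfloor+1$. We assume $\log U\le n$, since otherwise the bound we are proving follows from [13].

The algorithm works in *phases*, each consisting of *waves*. Let $M$ be the total excess of the inner vertices at the start of a phase. The phase continues while this total exceeds $M/2$. The initial total is at most $nU$ and all values are integers, so there are at most $B$ phases. A wave has three steps.

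**Step 1 (select).** For each power of two $\sigma$, let $g_\sigma$ be the number of active vertices with excess in $[\sigma,2\sigma)$. Choose $\sigma$ to maximize $g_\sigma\sigma$, and write $g=g_\sigma$. Each of these $g$ vertices forms a *parcel* from all its excess.

**Step 2 (move).** Treat the vertices holding parcels in order of increasing key. At a vertex $v$, merge all parcels present into one, of amount $x$.

- If $v$ is a root of $F$, the parcel stops at $v$.
- If the current outlet of $v$ has remaining capacity greater than $x$, the parcel *crosses* it to the parent of $v$.
- Otherwise send an amount equal to that remaining capacity through the outlet, and cut the edge. The amount sent stays at the former parent and the rest stays at $v$. Neither part is a parcel any longer, and this does not count as a crossing.

**Step 3 (serve).** Take in turn each inner vertex $v$ at which the first case of Step 2 occurred. If $v$ has an outlet, make its first outlet current, which is a link. Otherwise close $v$, cutting the forward outlets into $v$ that are current.

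When $v$ is closed, each arc $(u,v)$ yields a backward outlet of the *first kind*, whose capacity is the amount sent along $(u,v)$ in the present phase. The rest of $f(u,v)$ yields an outlet of the *second kind*. Outlets of capacity zero are omitted. In the list of $v$, all outlets of the first kind precede all those of the second kind. The initial saturation of the arcs leaving $s$ belongs to no phase.

There are $B$ possible values of $\sigma$, and $\sum_\sigma 2g_\sigma\sigma>M/2$ at the start of each wave. So Step 1 ensures

$$g\sigma>\frac{M}{4B}.\tag{1}$$

A wave *visits* the vertices that hold a parcel at some moment. Each visited vertex holds at least $\sigma$ units at that moment. In the forest left by the cuts of Step 2, the visited vertices are exactly the ancestors of the $g$ selected vertices, and the edges between them are exactly the crossed edges.

**Lemma 3:** The sum $\Gamma$ of $g$ over all waves is $O(m)$.

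**Proof:** Suppose that a wave makes $k$ cuts in Step 2 and serves $k'$ vertices. It takes all the excess from $g$ active vertices and leaves excess at no more than $2k+k'$ inner vertices. So the number of active vertices rises by at most $2k+k'-g$.

Each outlet is linked and cut at most once, and each vertex is closed at most once. Hence $\sum k\le3m$ and $\sum k'\le3m+n$. At most $n$ vertices are active initially, so $\Gamma\le9m+2n$. □

In particular the algorithm terminates, and by Lemma 2 it finds a blocking flow.

We next implement a wave without following each edge. As in [13], each edge of $F$ is *solid* or *dashed*, and at most one solid edge enters each vertex. New edges are dashed. After Step 2 we *splice* every dashed edge that was crossed, in any order. That is, we make it solid, and make dashed any other solid edge with the same head. Let $D$ be the total number of crossings of dashed edges.

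**Lemma 4:** The algorithm can be implemented in $O((m+D)\log L+m\log B)$ time.

**Proof:** Store each maximal solid path as a sequence of Lemma 1. A vertex carries the remaining capacity of its current outlet, or $\infty$ if it is a root. Its counter holds the amount sent through that outlet in the present phase. All counters are zeroed when a phase begins. A link, cut or splice takes $O(\log L)$ time.

When a forward outlet is cut, record its flow, its counter and the phase number. When its head is closed, these records give the capacities of the two backward outlets. At the end, $f$ is read from the remaining capacities of all outlets in $O(m\log L)$ time.

During Step 2, postpone the splits caused by cuts until the end of the step. Keep the solid paths that have waiting parcels in a priority queue, ordered by the key of their top vertex. Keep the waiting parcels of each path ordered by key. There are at most $2L+1$ distinct keys, so search trees of nonempty buckets support these queues in $O(\log L)$ time per operation. A parcel leaving a path enters a path whose top has a larger key. So each path is treated once, after all its parcels have arrived.

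To treat a path, repeatedly take its lowest parcel, of amount $x$. Consider the edges from it up to the next waiting parcel. If there is none, consider all the remaining edges, including the dashed edge out of the top, if any. One search finds the first of these edges with capacity at most $x$, if it exists. One interval update then moves the parcel. It ends at a cut, merges with the next parcel, stops at a root, or crosses the dashed edge.

Each such move takes $O(\log L)$ time and disposes of one waiting parcel. In total $\Gamma+D$ waiting parcels are created.

For Step 1, keep a list of the active vertices for each $\sigma$, and keep the $B$ numbers $g_\sigma\sigma$ in a heap. A change of excess takes $O(\log B)$ time, including a binary search for its class. Only the selected vertices and the vertices where excess is left need an update. By the proof of Lemma 3 there are $O(m)$ updates. □

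It remains to bound $D$. We first show that few vertices carry much flow in a phase. This is where the order of the backward outlets is used. Within a phase, let $e(s)$ and $e(t)$ denote the amounts that $s$ and $t$ have received in that phase.

**Lemma 5:** In each phase one can assign to every vertex a nonnegative, time-dependent *load* with these properties.

(a) The load of $v$ is at least $e(v)$.

(b) The load of $v$ does not decrease while $v$ is open and does not increase while $v$ is closed.

(c) At every moment the loads sum to at most $(2L+1)M$.

**Proof:** Call a backward outlet *fresh* if it is of the first kind and was created in this phase. Call the other backward outlets *stale*. For an arc $a$, let $r(a)\ge0$ be the amount sent forward along $a$ so far in this phase, minus the amount returned through its fresh outlet. Write $r_{\rm in}(v)$ and $r_{\rm out}(v)$ for the sums of $r$ over the arcs entering and leaving $v$.

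Let $z_{\rm in}(v)$ and $z_{\rm out}(v)$ be the amounts that $v$ has received and sent through stale outlets so far in this phase. Let $e_0$ be the value of $e$ at the start of the phase, and put

$$b(v)=e_0(v)+z_{\rm in}(v)-z_{\rm out}(v).$$

Then $e(v)=b(v)+r_{\rm in}(v)-r_{\rm out}(v)$, and $\sum_v e(v)=\sum_v e_0(v)=M$.

We claim that $b(v)\ge0$. This value decreases only when $v$ sends through a stale outlet. At such a time $r_{\rm in}(v)=0$, because either $v$ was closed in an earlier phase or it has exhausted all its fresh outlets. So just afterwards $b(v)=e(v)+r_{\rm out}(v)\ge0$.

Since $d$ rises by at least 1 along every arc,

$$\sum_v r_{\rm in}(v)\le\sum_v d(v)\big(r_{\rm in}(v)-r_{\rm out}(v)\big)=\sum_v d(v)\big(e(v)-b(v)\big)\le LM.$$

Since $d$ falls by at least 1 along every backward outlet,

$$\sum_v z_{\rm in}(v)\le\sum_v d(v)\big(z_{\rm out}(v)-z_{\rm in}(v)\big)=\sum_v d(v)\big(e_0(v)-b(v)\big)\le LM.$$

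Let $Z(v)$ be the value of $z_{\rm in}(v)$ at the end of the phase. Define the load of $v$ as $e_0(v)+Z(v)+r_{\rm in}(v)$. Property (a) follows from the formula for $e(v)$, and (c) follows from the two displayed bounds. Only the term $r_{\rm in}(v)$ changes with time. It can only rise while $v$ is open and only fall while $v$ is closed, which gives (b). □

**Lemma 6:** For every integer $R\ge4B(2L+1)$ we have $D=O(m\log R+n\log_R n)$.

**Proof:** We describe the execution by two $R$-bounded runs, and then charge dashed crossings to their switches.

In a phase with initial total $M$, put $\theta_i=(2L+1)MR^i/n$. The *level* $j$ of a wave is the largest $i\ge1$ with $\theta_i\le\sigma$, or 0 if there is none. In both cases $\sigma<\theta_{j+1}$, so (1) gives

$$g>\frac{n}{4B(2L+1)R^{j+1}}\ge\frac{n}{R^{j+2}}.\tag{2}$$

By Lemma 5(c), at any moment at most $n/R^i$ vertices have load at least $\theta_i$.

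Let $F^o$ consist of the edges of $F$ with both ends open, and let $F^c$ consist of those with both ends closed. Both forests have vertex set $V$. Each outlet enters and leaves one of these forests at most once, so they undergo $O(m)$ links and cuts.

In each forest, represent Step 2 of a wave by its cuts followed by Visit$(S,g,j)$, where $j$ is the level of the wave. For $F^c$, let $S$ be the set of closed selected vertices. For $F^o$, let $S$ contain the first open vertex, if any, on the route from each selected vertex. These Visits visit exactly the closed and the open vertices visited by the wave. Condition (B) holds by (2).

*The open run.* Take the history of $F^o$ in its natural order. A vertex is isolated in $F^o$ once it is closed, and we Clear it at that moment. We also Clear all of $V$ at the end of each phase.

Suppose that $v$ has label at least $i\ge1$. Then $v$ is open and has already been visited in this phase by a wave of level at least $i$. Its load was at least $\theta_i$ then, and by Lemma 5(b) it still is. So (A) holds.

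*The closed run.* Take the history of $F^c$ in reverse order, so that links become cuts and cuts become links. When we go back past the closing of $v$, the vertex is isolated in $F^c$, and we Clear it. When we reach the start of a phase, we Clear all of $V$.

Suppose that $v$ has label at least $i\ge1$ at some moment. Then $v$ is closed at that moment and will be visited later in the same phase by a wave of level at least $i$. Its load will be at least $\theta_i$ then, so by Lemma 5(b) it is at least $\theta_i$ now. Again (A) holds. Reversing the order does not change the number of switches.

In each run the labels are at most $\log_R n$. The Clears of single vertices cost at most $n(1+\log_R n)$ in total. The Clears of $V$ cost at most

$$B\cdot\frac nR\cdot(\log_R n+2L+1)\le n(1+\log_R n).$$

By Theorem 1 and Lemma 3, the two runs have $O(m\log R+n\log_R n)$ switches.

*Dashed crossings.* A wave *enters* $v$ if it crosses an edge into $v$. Call this entry *regular* if exactly one such edge is crossed and its ends are both open or both closed. In one wave, at most $2g$ crossed edges share their head with another crossed edge, and at most $g$ lead from a closed vertex to an open one. So irregular entries account for at most $3\Gamma$ crossings.

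Now consider a regular entry of $v$ along a dashed edge $a$. There are three cases.

- There was no previous entry of $v$, or $v$ has been closed since the previous entry. This happens at most $2n$ times in all.
- The previous entry of $v$ was irregular. This happens at most $3\Gamma$ times in all.
- The previous entry was regular, along an edge $a'$, and the status of $v$ has not changed. The edge $a'$ was solid after that wave. It stays solid until it is cut or $v$ is entered again, and a cut edge never returns. So $a'\ne a$, and the two entries form a switch in one of the two runs.

Hence $D$ is at most $2n+6\Gamma$ plus the number of switches. □

The number $R$ occurs only in the analysis. Choose

$$R=\max\Big(4B(2L+1),\ 2^{\lceil\sqrt{(n\log n)/m}\,\rceil}\Big).$$

Then $m\log R=O(m\log(LB)+\sqrt{mn\log n})$ and $n\log_R n\le\sqrt{mn\log n}$. Lemmas 4 and 6 now give the main result.

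**Theorem 2:** In an acyclic network of depth $L\ge2$ with capacities in $\{1,\dots,U\}$, an integral blocking flow can be found deterministically in time

$$O\big((\sqrt{mn\log n}+m\log(L\log(nU)))\log L\big).$$

**Corollary:** Let the network be acyclic, with integral capacities at most $n^{O(1)}$.

1. If $\log L\le\sqrt{\log n}$, a blocking flow can be found in $O(m\sqrt{\log n}\,\log L)$ time. This is $o(m\log n)$ when $\log L=o(\sqrt{\log n})$.
2. If $L\le(\log n)^{O(1)}$, the time is $O(m\sqrt{\log n}\log\log n)$. If in addition $m\ge n\log n$, it is $O(m(\log\log n)^2)$.

## 6 Conclusion

For shallow acyclic networks with polynomial capacities, a blocking flow does not need $\log n$ time per arc, even when the network is sparse. We have not settled the same question for deep networks, which include the general admissible graphs of [7] and [10].

Depth enters our bound in two places. One is the $O(\log L)$ cost of a path operation, which biased search trees might reduce. The other is the factor $L$ in Lemma 5(c), and removing its effect seems to require a different way of moving flow. The dependence on $U$ comes only from the number of phases and size classes. We do not know whether a similar bound holds for real capacities.
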